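# Nonlinear transformations of signals from anisotropic Sobolev classes of infinitely many variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a periodic signal $f$ of infinitely many variables have smoothness $\sigma_j$ in the $j$th variable, with $s=\sum_j\sigma_j^{-1}<\infty$. We ask whether this smoothness survives a nonlinear analytic change of scale $f\mapsto F(f)$, as it does for bounded signals in every finite dimension. It survives if and only if $s\le 2\log\pi/\log 2\pi=1.2457\ldots$. Below this threshold, under mild conditions on $(\sigma_j)$, we characterize all admissible functions $F$. Above it we find the exact fraction of the smoothness that remains. For non-polynomial $F$ this fraction has infinitely many linear pieces as a function of $s$, and it vanishes for $s\ge2$. We also find the minimax exponents for estimating and detecting $F(f)$ in Sobolev norms when $f$ is observed in Gaussian white noise. They can be strictly smaller than the limits of the finite-dimensional exponents.

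**AMS subject classifications:** Primary 62G20; secondary 62G05, 62G10, 46E35, 47H30.

**Keywords and phrases:** Anisotropic smoothness, infinitely many variables, link function, Banach algebra, minimax estimation, signal detection.

## 1. Introduction

Suppose that a function $f$ on $[0,1]^\infty$ is observed in Gaussian white noise of level $\varepsilon$:

$$X_\varepsilon=f+\varepsilon W. \tag{1.1}$$

Ingster and Stepanova [9] assumed that $f$ is periodic and has $\sigma_j$ square integrable derivatives in the $j$th variable, where

$$s=\sum_{j=1}^\infty\sigma_j^{-1}<\infty. \tag{1.2}$$

They proved that the minimax $L_2$-error is $\varepsilon^{2/(2+s)+o(1)}$ and that the separation rate is $\varepsilon^{4/(4+s)+o(1)}$. Both exponents are limits of the finite-dimensional ones.

The scale on which a signal is recorded is often a convention: amplitude or energy, intensity or its logarithm. In finite dimension the choice does not affect a smoothness assumption. If $f$ is bounded and the link $F$ is smooth, then $F(f)$ is as smooth as $f$. Models with link functions rely on this fact (see, for example, [16]). We ask whether it holds for the classes of [9].

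The answer depends on $s$ through an unexpected number, which the following rough computation explains. Put $t=(2\pi)^{\sigma_j}$. The class contains a spike of $L_2$-norm $1/t$ and height about $t^{s/2-1}$, multiplied by $\cos2\pi x_j$. Squaring this signal multiplies its size by its height. It also doubles the frequency in $x_j$, which costs a factor $2^{\sigma_j}$. The two effects balance when $(2\pi)^{1-s/2}=2$, that is, at

$$s_*=\frac{2\log\pi}{\log2\pi}=1.2457\ldots$$

We prove that $s_*$ is the exact threshold and find how much smoothness is lost above it (Theorem 3.1). We describe the admissible links below it (Theorem 3.2). We then show that the loss changes minimax exponents (Theorem 3.3).

Spaces with anisotropic or increasing smoothness have been studied in approximation theory [3, 5, 6] and in learning theory [17]. We know of no work on nonlinear transformations of the classes of [9]. In finite dimension, Bourdaud [2] characterized the functions that act on Sobolev spaces of integer order. Dahlberg [4] found Sobolev spaces on which only linear functions act, an effect caused by unbounded functions. Here the same degeneracy occurs in spaces of continuous functions. The model for Theorem 3.2 is the description of the functions acting on the Wiener algebra [8].

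The closest precedent for our mechanism is the result of Morosi and Pizzocchero [13] that the multiplication constant of $H^n(\mathbb R^d)$ grows exponentially in $n$. The algebra property of a different anisotropic scale, where low frequencies cause the difficulty, is studied in [14]. Our estimator follows Nemirovskii's idea of fitting in a multiresolution norm [15]. Our test combines quadratic and maximum-type statistics in the spirit of [10, 12]. Rates determined by spikes are known for $L_p$-losses with large $p$ [11, 15]. Here they arise although the class and the loss are both Hilbertian.

Section 2 states the problems and two classical tools. Section 3 contains the results and Section 4 the proofs. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\varepsilon$, on the index $j$, or on an index of summation. We write $a\asymp b$ if $c\le a/b\le C$.

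## 2. Statement of the problem

### 2.1. Anisotropic Sobolev spaces and links

Let $0<\sigma_1\le\sigma_2\le\dots$ satisfy (1.2), so that $\sigma_j\ge j/s$. Let $\mathbb Z_0^\infty$ be the set of integer sequences with finitely many nonzero terms. We expand a real function $f\in L_2([0,1]^\infty)$ as $f=\sum_{l\in\mathbb Z_0^\infty}\theta_le^{2\pi i\langle l,x\rangle}$. The operator $D_j^a$ multiplies $\theta_l$ by $|2\pi l_j|^a$. For $0<\beta\le1$, let $W_{\beta\sigma}$ be the space with the norm

$$\|f\|_{\beta\sigma}^2=\|f\|_2^2+\sum_{j=1}^\infty\|D_j^{\beta\sigma_j}f\|_2^2 .$$

In particular,

$$\|f\|_\sigma^2=\sum_l(1+c_l^2)|\theta_l|^2,\qquad c_l^2=\sum_j|2\pi l_j|^{2\sigma_j}.$$

Let $\mathcal F$ be the unit ball of $W_\sigma$. The ball in [9] is defined without the term $\|f\|_2^2$. We include it because a nonlinear link requires a bound on the mean of $f$. If $s<2$, then $W_\sigma$ embeds in the space of continuous functions (Lemma 4.1).

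An *analytic link* is a nonconstant real analytic function $F$ on $\mathbb R$. Its degree $p$ is the usual one if $F$ is a polynomial, and $p=\infty$ otherwise. The condition $n\le p$ always refers to positive integers $n$. Our first problem is to find the values of $\beta$ for which $F$ maps bounded signals in $W_\sigma$ into $W_{\beta\sigma}$.

### 2.2. Estimation and detection of a transformed signal

Our second problem is to recover $F(f)$, together with its derivatives of orders $\beta\sigma_j$, from (1.1). The minimax risk is

$$R_\varepsilon^2=\inf_{\hat G}\sup_{f\in\mathcal F}\mathbf E_{\varepsilon,f}\|\hat G-F(f)\|_{\beta\sigma}^2,$$

where $\hat G$ ranges over all estimators. The corresponding detection problem is

$$H_0:f=0\qquad\text{vs.}\qquad H_1:f\in\mathcal F,\quad\|F(f)-F(0)\|_{\beta\sigma}\ge r .$$

The total error of a test is its type I error plus its maximal type II error. We denote by $r_\varepsilon^*$ the infimum of those $r$ for which some test has total error at most $1/2$.

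### 2.3. Some general results

We use the following composition theorem [1, Theorem 2.87], which passes from the line to the circle by a cutoff.

**Theorem 2.1.** *Let $a>0$ and $F\in C^\infty(\mathbb R)$. If $g$ is a real function on the circle with $\|g\|_\infty\le L$, then $\|F(g)\|_{H^a}\le C(a,F,L)(1+\|g\|_{H^a})$.*

We apply it on lines parallel to the $j$th axis and integrate over the other variables. For each fixed $j$ and $L$ this gives

$$\sup\{\|D_j^{\sigma_j}F(f)\|_2:\ \|f\|_\sigma+\|f\|_\infty\le L\}<\infty. \tag{2.1}$$

Thus no finite set of variables can cause a loss of smoothness.

We also need an inequality of Gorny's type [7]. Let $L\ge1$ and $M_n=\max_{|v|\le L}|F^{(n)}(v)|$. For integers $r\ge0$, $m\ge1$, $0\le k\le m$ and for $0<\ell\le1$,

$$M_{r+k}\le C^m\,k!\,\ell^{-k}\Big(M_r+\frac{\ell^m}{m!}M_{r+m}\Big), \tag{2.2}$$

where $C$ is absolute. The case $k=m$ is trivial. For $k<m$, take an interval of length $\ell$ in $[-L,L]$ with endpoint $v$. On it, the Taylor polynomial of $F^{(r)}$ at $v$ of degree $m-1$ is bounded by the bracket in (2.2). The coefficients of a polynomial of degree less than $m$ are at most $C^m$ times its maximum modulus on $[0,1]$, and (2.2) follows by rescaling.

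## 3. Main results

### 3.1. Smoothness of a transformed signal

Put

$$\gamma=(1-s/2)_+,\qquad\lambda_n=\frac{\log2\pi n}{\log2\pi},\qquad\beta_*=\inf_{n\le p}\frac{1+(n-1)\gamma}{\lambda_n}.$$

The term $n=1$ shows that $\beta_*\le1$.

**Theorem 3.1.** *Let $F$ be an analytic link of degree $p$, and let $0<\beta\le1$.*

*(i) If $\beta\le\beta_*$, then $f\mapsto F(f)$ maps bounded subsets of $W_\sigma\cap L_\infty$ to bounded subsets of $W_{\beta\sigma}$.*

*(ii) If $\beta>\beta_*$, then there is a continuous $f\in\mathcal F$ with $F(f)\notin W_{\beta\sigma}$.*

**Corollary 3.1.** *If $s\le s_*$, then $W_\sigma$ is an algebra, and every analytic link maps its bounded subsets to bounded subsets. If $s>s_*$, then neither $W_\sigma$ nor $W_\sigma\cap L_\infty$ is an algebra, and every continuous $F$ that maps $W_\sigma\cap L_\infty$ into $W_\sigma$ is affine.*

**Remark 3.1.** Let $p=\infty$. On $(0,2)$ the function $s\mapsto\beta_*$ is concave and piecewise linear, and it tends to zero as $s\uparrow2$. The minimizing $n$ therefore tends to infinity, and there are infinitely many pieces. For $s\ge2$ we have $\beta_*=0$: no fraction of the smoothness is guaranteed for $e^f$, even when $f$ is continuous.

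For $\sigma_j=j^3$ we have $s=1.202\ldots<s_*$, so $W_\sigma$ is an algebra. For $\sigma_j=j^2$ all elements of $W_\sigma$ are continuous, but $\beta_*=0.855\ldots$ for $f^2$ and $\beta_*=0.848\ldots$ for $e^f$. The latter value comes from $n=3$.

To describe all admissible links when $s\le s_*$, put

$$a_j^2=\sum_{l:\ l_j\ne0}c_l^{-2}.$$

**Theorem 3.2.** *Assume that $s\le s_*$ and that the $\sigma_j$ are integers with*

$$\sigma_j\ge c\,j\log j,\qquad\sigma_{j+1}\le C\sigma_j. \tag{3.1}$$

*A continuous function $F$ maps bounded subsets of $W_\sigma$ to bounded subsets of $W_\sigma$ if and only if $F\in C^\infty(\mathbb R)$ and*

$$\lim_{j\to\infty}a_j\max_{|v|\le L}|F^{(\sigma_j)}(v)|^{1/\sigma_j}=0\quad\text{for every }L>0. \tag{3.2}$$

**Remark 3.2.** By Lemma 4.1, $\log a_j\sim-\gamma\sigma_j\log2\pi$. So (3.2) holds if locally $|F^{(n)}|\le Ce^{bn^2}$ with $b<\gamma\log2\pi$. This covers all Gevrey functions. It fails if $|F^{(n)}(0)|\ge e^{bn^2}$ with $b>\gamma\log2\pi$, and such functions exist by Borel's theorem. Thus analyticity is not necessary, and infinite differentiability is not sufficient.

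### 3.2. Logarithmic asymptotics

Put

$$\kappa_n=1+(n-1)\gamma-\beta\lambda_n,\qquad\kappa=\inf_{n\le p}\kappa_n .$$

For $s<2$ the infimum is attained, and $\kappa$ has the sign of $\beta_*-\beta$.

**Theorem 3.3.** *Let $s<2$, let $F$ be an analytic link, and let $0<\beta<\beta_*$. Then*

$$\liminf_{\varepsilon\to0}\frac{\log R_\varepsilon}{\log\varepsilon}=\min\Big\{\frac{2(1-\beta)}{2+s},\ \kappa\Big\}. \tag{3.3}$$

*If, in addition, $F'(0)F^{(n)}(0)\ne0$ for some $n$ with $\kappa_n=\kappa$, then*

$$\liminf_{\varepsilon\to0}\frac{\log r^*_\varepsilon}{\log\varepsilon}=\min\Big\{\frac{4(1-\beta)}{4+s},\ \kappa\Big\}. \tag{3.4}$$

*In each formula the lower limit is a limit if the first term attains the minimum. Otherwise it is a limit if and only if $\sigma_{j+1}/\sigma_j\to1$.*

**Remark 3.3.** For signals that depend on a fixed finite set of variables, the exponents are at least the first terms in (3.3) and (3.4). This follows from the same proof, in which only Step 1 of Lemma 4.4 is then needed. So when $\kappa$ is the smaller term, the exponent for $d=\infty$ is not the limit of the exponents for finite $d$, in contrast with [9, Remark 3.4]. For example, take $\sigma_j=j^2$, $F=\exp$ and $\beta=0.8$. The first terms are $0.109\ldots$ and $0.141\ldots$, whereas both true exponents equal $\kappa=0.075\ldots$. In this zone detection has the same exponent as estimation.

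**Remark 3.4.** Pinsker's estimator of $f$ [9, Theorem 2.1] depends only on the variables with $(2\pi)^{\sigma_j}\le\varepsilon^{-2/(2+s)+o(1)}$. The same is then true of its image under $F$. If $\sigma_{j+1}/\sigma_j\to1$, inequality (4.6) below shows that this plug-in estimator has exponent at most $2\kappa/(2+s)$. It is therefore suboptimal by a power of $\varepsilon$ whenever $\kappa<1-\beta$.

## 4. Proofs of Theorems

### 4.1. Auxiliary results

#### 4.1.1. Count function

Put $t_j=(2\pi)^{\sigma_j}$, so that $(2\pi n)^{\sigma_j}=t_j^{\lambda_n}$. Let $b_0=1$ and $b_l=\max_j|2\pi l_j|^{\sigma_j}$ for $l\ne0$. For $t\ge1$ define

$$J(t)=\operatorname{card}\{j:t_j\le t\},\qquad N(t)=\operatorname{card}\{l:b_l\le t\}=\prod_j\big(2\lfloor t^{1/\sigma_j}/2\pi\rfloor+1\big).$$

Since $\sigma_j\ge j/s$, we have $J(t)\le s\log t$. We write $\|f\|_A=\sum_l|\theta_l|$. When $j$ is fixed, $\bar f$ denotes the average of $f$ over $x_j$.

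**Lemma 4.1.** *We have $t^{s-o(1)}\le N(t)\le t^s$. If $s<2$, then*

$$\sum_{b_l\ge t}b_l^{-2}\le2\int_t^\infty N(y)y^{-3}dy\le Ct^{-2\gamma}, \tag{4.1}$$

$$\frac{2N(t_j)}{3J(t_j)t_j^2}\le a_j^2\le Ct_j^{-2\gamma}. \tag{4.2}$$

*In this case $a_j=t_j^{-\gamma+o(1)}$, $\|f\|_A\le C\|f\|_\sigma$ and $\|f-\bar f\|_A\le a_j\|f\|_\sigma$.*

*Proof.* The $j$th factor of $N(t)$ lies between $\max(1,t^{1/\sigma_j}/2\pi)$ and $t^{1/\sigma_j}$. This gives the bounds on $N$, and (4.1) follows.

If $l_j\ne0$, then $c_l\ge b_l\ge t_j$, which gives the upper bound in (4.2). Two thirds of the indices with $b_l\le t_j$ have $l_j\neq0$, and they satisfy $c_l^2\le J(t_j)t_j^2$. This gives the lower bound. The bounds on the $A$-norms follow from the Cauchy–Schwarz inequality. □

#### 4.1.2. Powers of a signal

**Lemma 4.2.** *Let $s<2$, $\|f\|_\sigma\le R$ and $u=f-\bar f$. For all $n\ge1$,*

$$\|D_j^{\beta\sigma_j}u^n\|_2\le C^nt_j^{-\kappa_n}\|D_j^{\sigma_j}f\|_2,$$

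*where $C$ depends only on $s$ and $R$.*

*Proof.* Let $k_1,\dots,k_n$ be nonzero integers. Since $\beta\le1$,

$$\Big|2\pi\sum_ik_i\Big|^{\beta\sigma_j}\le(2\pi n)^{\beta\sigma_j}\max_i|k_i|^{\sigma_j}\le t_j^{\beta\lambda_n-1}\sum_i|2\pi k_i|^{\sigma_j}.$$

Young's inequality for the convolution of Fourier coefficients gives

$$\|D_j^{\beta\sigma_j}u^n\|_2\le n\,t_j^{\beta\lambda_n-1}\|u\|_A^{n-1}\|D_j^{\sigma_j}f\|_2.$$

By Lemma 4.1, $\|u\|_A\le CRt_j^{-\gamma}$. □

If $s<2$, then $\kappa_n-\kappa\ge\gamma n/2$ for all large $n$. Hence for every $C_1$ there are $C$ and $j_0$ such that

$$\sum_{n\le p}C_1^nt_j^{-\kappa_n}\le Ct_j^{-\kappa},\qquad j\ge j_0. \tag{4.3}$$

#### 4.1.3. Test signals

Fix $0<\alpha<\min(s,2)$ and $d$ with $s_d=\sum_{i\le d}\sigma_i^{-1}\ge\alpha$. Let $j>d$, $k\ge1$ and $T=(2\pi k)^{\sigma_j}$. Divide the $i$th side of $[0,1]^d$ into $K_i=\lfloor T^{\alpha/(s_d\sigma_i)}\rfloor$ equal parts. This produces $K\asymp T^\alpha$ boxes. Let $\psi_1,\dots,\psi_K$ be the rescaled copies on these boxes of a fixed nonzero $\psi\in C_0^\infty((0,1)^d)$ with $0\le\psi\le1$. For $w\in\mathbb R^K$ put

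$$g_w(x)=\sum_{\nu=1}^Kw_\nu\psi_\nu(x_1,\dots,x_d)\cos2\pi kx_j .$$

Then, with $|w|$ the Euclidean norm,

$$\|g_w\|_2\asymp K^{-1/2}|w|,\qquad\|g_w\|_\sigma\le CT\|g_w\|_2. \tag{4.4}$$

Indeed, for $i\le d$ and a fixed integer $r\ge\sigma_i$, disjointness of the supports gives $\|D_i^rg_w\|_2\le CK_i^r\|g_w\|_2$. By Hölder's inequality the same holds with $r=\sigma_i$, and $K_i^{\sigma_i}\le T$.

Let $F\in C^\infty$ and $F^{(n)}(v)\ne0$, where $n\ge1$. The coefficient of $\cos2\pi nkx_j$ in $F(v+g_w)$ is $\sum_\nu\Phi_n(w_\nu\psi_\nu)$, where by Taylor's formula

$$\Phi_n(y)=\frac1\pi\int_0^{2\pi}F(v+y\cos\vartheta)\cos n\vartheta\,d\vartheta\sim\frac{F^{(n)}(v)}{2^{n-1}n!}\,y^n,\qquad y\to0. \tag{4.5}$$

A *spike* $g^{(j)}$ is a function $g_w$ with $k=1$ whose only nonzero coefficient equals $cK^{1/2}/t_j$. For small $c$ we have $\|g^{(j)}\|_\sigma\le1/2$ and $\|g^{(j)}\|_2\le1/t_j$. Since $\alpha<2$, also $\|g^{(j)}\|_\infty\to0$. By (4.5), for large $j$ and $0<y\le1$,

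$$\|D_j^{\beta\sigma_j}F(v+yg^{(j)})\|_2\ge c\,t_j^{\beta\lambda_n}K^{-1/2}\big(yK^{1/2}/t_j\big)^n\ge c\,y^nt_j^{-\kappa_n'}, \tag{4.6}$$

where $\kappa_n'=1+(n-1)(1-\alpha/2)-\beta\lambda_n$. Note that $\kappa_n'\to\kappa_n$ as $\alpha\uparrow\min(s,2)$.

### 4.2. Proofs of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1(i).* By (2.1), it suffices to prove, uniformly over the given bounded set, that

$$\|D_j^{\beta\sigma_j}F(f)\|_2\le C\|D_j^{\sigma_j}f\|_2\quad\text{for all large }j. \tag{4.7}$$

First let $s<2$. On a compact interval containing the values of all the signals we have $|F^{(n)}|\le C^nn!$ for $n\ge1$. The function $u=f-\bar f$ satisfies $\|u\|_\infty\le Ct_j^{-\gamma}$. So for large $j$ the series

$$F(f)=F(\bar f)+\sum_{n\le p}\frac{F^{(n)}(\bar f)}{n!}u^n$$

converges uniformly. Its coefficients do not depend on $x_j$. Since $\kappa\ge0$, Lemma 4.2 and (4.3) give (4.7).

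Now let $s\ge2$. The condition $0<\beta\le\beta_*$ forces $p<\infty$, and the case $p=1$ is trivial. Otherwise $\beta\le1/\lambda_p<1$. Let $S_kf$ be the partial Fourier sum of order $k$ in $x_j$, so that $\|S_kf\|_\infty\le(2k+1)\|f\|_\infty$. The difference $F(S_kf)-F(S_{k-1}f)$ has trigonometric degree at most $pk$ in $x_j$. Its $L_2$-norm is at most

$$Ck^{p-1}(2\pi k)^{-\sigma_j}\|D_j^{\sigma_j}f\|_2.$$

The same bound holds for $F(f)-F(S_kf)$. Hence, for large $j$, the differences sum to $F(f)-F(\bar f)$, and

$$\|D_j^{\beta\sigma_j}F(f)\|_2\le Ct_j^{\beta\lambda_p-1}\|D_j^{\sigma_j}f\|_2\sum_{k\ge1}k^{p-1-(1-\beta)\sigma_j}.$$

This proves (4.7). □

*Proof of Theorem 3.1(ii).* Choose $n\le p$ with $\kappa_n<0$, and then $\alpha$ with $\kappa_n'<0$. By analyticity there is $|v|\le1/2$ with $F^{(n)}(v)\ne0$. Fix disjoint open balls $B_1,B_2,\dots$ in $[0,1]^d$. Choose $j_1<j_2<\dots$ so large that $B_i$ contains the box of a spike $g^{(j_i)}$ and $2^{-in}t_{j_i}^{-\kappa_n'}\to\infty$. Put

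$$f=v+\sum_{i\ge1}2^{-i}g^{(j_i)}.$$

This function is continuous and belongs to $\mathcal F$. Over $B_i$ it equals $v+2^{-i}g^{(j_i)}$, and elsewhere it does not depend on $x_{j_i}$. By (4.6), $\|D_{j_i}^{\beta\sigma_{j_i}}F(f)\|_2\to\infty$. □

*Proof of Corollary 3.1.* Let $p\ge2$. We have $\beta_*=1$ if and only if $n\le(2\pi)^{\gamma(n-1)}$ for all $n\le p$. This holds if and only if $(2\pi)^\gamma\ge2$, that is, $s\le s_*$. The statements on analytic links and on algebras follow, the latter from $F(v)=v^2$ by polarization.

Suppose that a continuous $F$ maps $W_\sigma\cap L_\infty$ into $W_\sigma$. Then $F(v+\sin2\pi x)$ lies in $H^{\sigma_j}$ of the circle for all $j$ and $v$. Hence $F\in C^\infty$. If $s>s_*$ and $F''(v)\ne0$ for some $v$, the construction in (ii), with $n=2$ and $\beta=1$, gives a continuous $f\in W_\sigma$ with $F(f)\notin W_\sigma$. So $F''\equiv0$. □

### 4.3. Proof of Theorem 3.2

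The first condition in (3.1) gives, for large $t$,

$$J(t)\le C\log t/\log\log t,\qquad J(t)^{J(t)}\le t^C. \tag{4.8}$$

We also use the obvious bound $a_j\ge1/t_j$.

**Lemma 4.3.** *Let $A>1$. There is $C$ such that, for all large $i$,*

$$n^{\sigma_j-\sigma_i}(a_j/a_i)^r\le C^n\quad\text{whenever}\quad j\ge i,\quad\sigma_i/A\le n\le A\sigma_i,\quad r\ge n/A.$$

*Proof.* If $l_i=0\ne l_j$, exchanging $l_i$ and $l_j$ does not increase $c_l$. Hence $a_j\le a_i$.

For $y\ge1$ and $x\geq 0$ we have $2\lfloor yx\rfloor+1\le3y(2\lfloor x\rfloor+1)$. So for $t\ge t_i$, by (4.8),

$$N(t)\le3^{J(t)}(t/t_i)^sN(t_i)\le t^\eta(t/t_i)^sN(t_i),\qquad\eta=C/\log\sigma_i .$$

For large $i$ we have $\eta\le\gamma$. Then (4.1) and (4.2) give

$$a_j^2\le Ct_i^{\eta-2}N(t_i)(t_j/t_i)^{-\gamma}\le CJ(t_i)t_i^\eta(t_j/t_i)^{-\gamma}a_i^2.$$

With $\Delta=\sigma_j-\sigma_i$, this implies

$$\log(a_j/a_i)\le C_1\sigma_i/\log\sigma_i-2c_1\Delta .$$

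If $c_1\Delta\le C_1\sigma_i/\log\sigma_i$, then $n^\Delta\le C^n$, and the inequality $a_j\le a_i$ suffices. Otherwise $a_j/a_i\le e^{-c_1\Delta}$, and $(ne^{-c_1n/A})^\Delta\le1$ for large $i$. □

*Sufficiency.* Let $\|f\|_\sigma\le R$ with $R\ge1$, and let $L\ge1$ bound the supremum norm on this ball. Define $M_n$ as in Section 2.3. By uniform approximation and lower semicontinuity of the norm, we may take $f$ to be a trigonometric polynomial. With $u=f-\bar f$, Faà di Bruno's formula reads

$$\partial_j^{\sigma_j}F(f)=\sum_{n=1}^{\sigma_j}\frac{F^{(n)}(f)}{n!}\sum_{\substack{m_1+\dots+m_n=\sigma_j\\ m_\nu\ge1}}\frac{\sigma_j!}{m_1!\cdots m_n!}\prod_{\nu=1}^n\partial_j^{m_\nu}u .$$

We have $\prod_\nu|k_\nu|^{m_\nu}\le\sum_\nu(m_\nu/\sigma_j)|k_\nu|^{\sigma_j}$. So, by Young's inequality, each product has $L_2$-norm at most $\|u\|_A^{n-1}\|D_j^{\sigma_j}f\|_2$. The multinomial coefficients sum to at most $n^{\sigma_j}$. Therefore

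$$\|D_j^{\sigma_j}F(f)\|_2\le\|D_j^{\sigma_j}f\|_2\sum_{n=1}^{\sigma_j}U_{n,j},\qquad U_{n,j}=\frac{M_n}{n!}\,n^{\sigma_j}(Ra_j)^{n-1}. \tag{4.9}$$

It remains to bound the sum uniformly in $j$. For each fixed $n$, the term $U_{n,j}$ is bounded in $j$, by (4.2) and $(2\pi)^\gamma\ge2$.

Fix $\delta>0$. The constants below do not depend on $\delta$. By (3.2), for all large $i$ we have $M_{\sigma_i}\le(\delta/a_i)^{\sigma_i}$ and $a_i\le\delta$. Given a large $n$, choose $i$ with $\sigma_{i-1}<n\le\sigma_i$. By (3.1) these three numbers are comparable. Apply (2.2) with

$$r=\sigma_{i-1},\qquad m=\sigma_i-r,\qquad k=n-r,\qquad\ell=a_i/\delta.$$

This gives

$$M_n\le C^m\,k!\,(\delta/a_i)^n\Big((a_i/a_{i-1})^r+\frac1{m!}\Big).$$

Both terms in the bracket are at most $C^n\sigma_i^{-m}$. For the first, use Lemma 4.3 for the pair $(i-1,i)$, with $\sigma_i$ in place of $n$. For the second, use $\sigma_i^m/m!\le e^{\sigma_i}$. Since $k!\le\sigma_i^k$ and $n\le\sigma_i$, we obtain

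$$M_n\le(C\delta/a_i)^n\,n^{n-\sigma_i}.$$

If $\sigma_j\ge n$, then $j\ge i$. Using $n^n/n!\le e^n$, $a_i^{-1}\le C^n$ and Lemma 4.3, we get

$$U_{n,j}\le(CR\delta)^n\,a_i^{-1}\,n^{\sigma_j-\sigma_i}(a_j/a_i)^{n-1}\le(C'R\delta)^n.$$

Take $\delta=1/(2C'R)$. Then the sums in (4.9) are bounded, as required.

*Necessity.* As in the proof of Corollary 3.1, $F\in C^\infty$. For large $j$ put $t=(4\pi)^{\sigma_j}$ and $\Lambda=\{l:l_j=1,\ b_l<t\}$. By Lemma 4.1, the indices with $b_l\ge t$ contribute $O(t^{-2\gamma})=o(a_j^2)$ to $a_j^2$. All other contributing indices have $l_j=\pm1$. Hence $\sum_\Lambda c_l^{-2}\ge a_j^2/3$. Define

$$\phi(x)=a_j^{-1}\sum_{l\in\Lambda}c_l^{-2}\cos\Big(2\pi\sum_{i\ne j}l_ix_i\Big).$$

The nonzero Fourier coefficients of $\phi\cos2\pi x_j$ equal $c_l^{-2}/(2a_j)$, so $\|\phi\cos2\pi x_j\|_\sigma\le1$.

Suppose that $0\le x_i\le t^{-1/\sigma_i}/J(t)$ for all $i\le J(t)$, $i\neq j$. Then every cosine in $\phi$ exceeds $1/2$, and $\phi\ge a_j/6$. By (4.8), the set of such points has measure at least $t^{-s}J(t)^{-J(t)}\ge C^{-\sigma_j}$.

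Fix $L,R\ge1$. By assumption there is $B=B(L,R)$ such that

$$\|D_j^{\sigma_j}F(v+R\phi\cos2\pi x_j)\|_2\le B,\qquad|v|\le L.$$

For each such $v$, restrict this function to a suitable line parallel to the $j$th axis in the set just described. We find $y\ge Ra_j/6$ such that

$$F(v+y\cos\vartheta)=\sum_{k\ge0}g_k\cos k\vartheta,\qquad|g_k|\le BC^{\sigma_j}k^{-\sigma_j}\quad(k\ge1),$$

where $C$ does not depend on $R$.

Thus $F(v+yz)=\sum_kg_kT_k(z)$, where $T_k$ are the Chebyshev polynomials. The recursion $T_k^{(r+2)}(0)=(r^2-k^2)T_k^{(r)}(0)$ shows that $|T_k^{(r)}(0)|\le k^r$. Differentiating $\sigma_j-2$ times at $z=0$, we get

$$M_{\sigma_j-2}\le2BC^{\sigma_j}\big(6/(Ra_j)\big)^{\sigma_j-2}.$$

Hence $\limsup_ja_jM_{\sigma_j-2}^{1/\sigma_j}\le C/R$. Since $R$ is arbitrary,

$$a_jM_{\sigma_j-2}^{1/\sigma_j}\to0. \tag{4.10}$$

It remains to gain two derivatives. By (4.10), $M_{\sigma_i-2}\le\exp(C\sigma_i^2)$. By (3.1) there is $i$ with $2\sigma_j\le\sigma_i\le C\sigma_j$. Apply (2.2) with $r=\sigma_j-2$, $m=\sigma_i-\sigma_j$, $k=2$ and $\ell=e^{-C_2\sigma_j}$. For a large constant $C_2$ we have $\ell^mM_{r+m}\le1$, so

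$$M_{\sigma_j}\le C^{\sigma_j}(M_{\sigma_j-2}+1).$$

Together with (4.10) and $a_j\to0$, this gives (3.2). □

### 4.4. Proof of Theorem 3.3

Put $\theta=2/(2+s)$ in the estimation problem and $\theta=4/(4+s)$ in the detection problem. The first terms in (3.3) and (3.4) then equal $\theta(1-\beta)$. Fix $0<\mu<\theta(1-\beta)$ and define

$$\omega(\delta)=\delta^\mu+\sum_jt_j^{-\kappa}\min(1,\delta t_j)^\mu .$$

Note that $\omega(y\delta)\le y\,\omega(\delta)$ for $y\ge1$.

#### 4.4.1. A stability inequality

For $\tau\in\{1,2,4,\dots\}$, let $Q_\tau$ be the Fourier projection onto $\{l:\tau/2<b_l\le\tau\}$. Its rank $d_\tau$ is at most $\tau^s$. Hence, if $\|h\|_\sigma\le2$,

$$\|Q_\tau h\|_2\le4\tau^{-1},\qquad\|Q_\tau h\|_\infty\le4\tau^{-\gamma}. \tag{4.11}$$

**Lemma 4.4.** *Let $f,g\in\mathcal F$ and $h=g-f$. Suppose that*

$$\|Q_\tau h\|_\infty\le\delta\tau^{s/2}\quad\text{for all }\tau. \tag{4.12}$$

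*In the detection case suppose also that $f=0$ and*

$$\|Q_\tau h\|_2\le\delta\tau^{s/4}\quad\text{for all }\tau. \tag{4.13}$$

*Then $\|F(g)-F(f)\|_{\beta\sigma}\le C\omega(\delta)$.*

*Proof.* By Theorem 3.1 we may assume $\delta<1$.

*Step 1: finitely many variables.* In both cases $\|Q_\tau h\|_2\le\min(4/\tau,\delta\tau^{1/\theta-1})$. Therefore $\|h\|_2\le C\delta^\theta$, and so $\|F(g)-F(f)\|_2\le C\delta^\theta$. For each fixed $j$, Hölder's inequality and (2.1) give

$$\|D_j^{\beta\sigma_j}(F(g)-F(f))\|_2\le C_j\delta^{\theta(1-\beta)}.$$

It thus suffices to treat large $j$. Write $t=t_j$ and $D=D_j^{\beta\sigma_j}$.

*Step 2: expansion.* We have $F(g)-F(f)=\int_0^1hF'(f_y)\,dy$, where $f_y=f+yh\in\mathcal F$. Fix $y$ and put $u=f_y-\bar f_y$. Expanding $F'$ about $\bar f_y$ gives

$$\|D(hF'(f_y))\|_2\le\sum_{0\le m<p}C^{m+1}\|D(hu^m)\|_2. \tag{4.14}$$

Let $\eta=1-\beta-\mu/\theta>0$. For $m=0$, Hölder's inequality gives

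$$\|Dh\|_2\le t^{-\eta}\|D_j^{(1-\mu/\theta)\sigma_j}h\|_2\le Ct^{-\eta}\|h\|_2^{\mu/\theta}\le Ct^{-\eta}\delta^\mu .$$

Now let $m\ge1$. The function $h'=\sum_{\tau<t}Q_\tau h$ does not depend on $x_j$. By (4.11) and (4.12), $\|h'\|_\infty\le C\min(1,\delta t)$. So Lemma 4.2 gives

$$\|D(h'u^m)\|_2\le C^mt^{-\kappa_m}\min(1,\delta t).$$

*Step 3: the remaining products.* With $n=m+1$, the function $(h-h')u^m$ is the uniformly convergent sum of the products

$$\Pi=Q_{\tau_1}h\cdot Q_{\tau_2}u\cdots Q_{\tau_n}u,\qquad\tau_i=t\rho_i\ge t.$$

Let $\rho=\rho_{i_0}$ be the largest of the $\rho_i$. Every frequency $k$ of $\Pi$ in $x_j$ satisfies $|2\pi k|^{\sigma_j}\le n^{\sigma_j}t\rho=t^{\lambda_n}\rho$. We estimate the factor with index $i_0$ in $L_2$ and the others in $L_\infty$, using (4.11). This gives

$$\|D\Pi\|_2\le V:=4^nt^{-\kappa_n}\rho^{\beta-1}\prod_{i\ne i_0}\rho_i^{-\gamma}.$$

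We claim that also $\|D\Pi\|_2\le V\delta t\rho^{1/\theta}$. In the detection case $u=y(h-\bar h)$, so $\|Q_\tau u\|_\infty\le2\delta\tau^{s/2}$. Thus in the detection case, and also whenever $i_0\ne1$, one of the factors estimated in $L_\infty$ is at most $2\delta\tau_i\cdot\tau_i^{-\gamma}$. This multiplies the bound $V$ by at most $\delta t\rho$.

In the remaining case $i_0=1$ and $1/\theta=1+s/2$. Here we estimate $Q_{\tau_1}h$ by (4.12) and $Q_{\tau_2}u$ in $L_2$. This replaces $16\tau_1^{-1}\tau_2^{-\gamma}$ by $4\delta\tau_1^{s/2}\tau_2^{-1}$. The ratio of the new bound to the old one is at most $\delta\tau_1(\tau_1/\tau_2)^{s/2}\le\delta t\rho^{1/\theta}$, which proves the claim.

Combining the two bounds, we get

$$\|D\Pi\|_2\le V\rho^{\mu/\theta}\min(1,\delta t)^\mu=4^nt^{-\kappa_n}\min(1,\delta t)^\mu\,\rho^{-\eta}\prod_{i\ne i_0}\rho_i^{-\gamma}.$$

The sum over all dyadic $\tau_1,\dots,\tau_n\ge t$ is at most $C^nt^{-\kappa_n}\min(1,\delta t)^\mu$. By (4.3), the right-hand side of (4.14) is therefore at most

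$$Ct_j^{-\eta}\delta^\mu+Ct_j^{-\kappa}\min(1,\delta t_j)^\mu .$$

Since $\sum_jt_j^{-\eta}<\infty$, summation over $j$ completes the proof. □

#### 4.4.2. Upper bounds

Let $\mathcal T$ be the set of dyadic $\tau\le1/\varepsilon$, and let $q=\lceil\log^2(1/\varepsilon)\rceil$. For $\tau\in\mathcal T$, the Gaussian field $\xi=Q_\tau W$ has variance $d_\tau\le\tau^s$ at every point. Its power $\xi^q$ has at most $q^{J(\tau)}\tau^s$ frequencies. Hence $\|\xi\|_\infty^{2q}\le q^{J(\tau)}\tau^s\int\xi^{2q}$, and

$$\mathbf E\|\xi\|_\infty^2\le\big(q^{J(\tau)}\tau^s\big)^{1/q}\,2q\tau^s\le Cq\tau^s.$$

Consequently the variable

$$Z=1+\max_{\tau\in\mathcal T}\tau^{-s/2}\|Q_\tau W\|_\infty$$

satisfies $\mathbf EZ^2\le C\log^3(1/\varepsilon)=o(q^2)$.

*Estimation.* The set $\mathcal F$ is compact in $L_2$. Let $\hat f$ be a measurable minimizer over $g\in\mathcal F$ of

$$\max_{\tau\in\mathcal T}\tau^{-s/2}\|Q_\tau(X_\varepsilon-g)\|_\infty .$$

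Then $h=\hat f-f$ satisfies (4.12) with $\delta=4\varepsilon Z$. For $\tau\in\mathcal T$ this follows from the triangle inequality, and for larger $\tau$ from (4.11). Lemma 4.4, applied to the estimator $F(\hat f)$, gives $R_\varepsilon\le Cq\,\omega(\varepsilon)$.

*Detection.* Reject $H_0$ if, for some $\tau\in\mathcal T$,

$$\|Q_\tau X_\varepsilon\|_\infty>\varepsilon q\tau^{s/2}\qquad\text{or}\qquad\|Q_\tau X_\varepsilon\|_2^2-\varepsilon^2d_\tau>\varepsilon^2q^2\tau^{s/2}.$$

When the signal is $h$, the second statistic has mean $\|Q_\tau h\|_2^2$ and variance $2\varepsilon^4d_\tau+4\varepsilon^2\|Q_\tau h\|_2^2$. By Chebyshev's inequality and $\mathbf P(Z>q)\to0$, the type I error tends to zero.

Suppose that $h\in\mathcal F$ violates (4.12) or (4.13) with $\delta=2\varepsilon q$. By (4.11), the violation occurs at some $\tau\in\mathcal T$. The same two facts show that the test rejects with probability tending to one, uniformly in such $h$. By Lemma 4.4, $r_\varepsilon^*\le Cq\,\omega(\varepsilon)$.

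*Evaluation of $\omega$.* Since $J(t)\le s\log t$, we have $\sum_{t_j\ge t}t_j^{-\kappa}\le Ct^{-\kappa}\log(et)$. Splitting the sum that defines $\omega(\varepsilon)$ at $t_j=1/\varepsilon$ gives

$$\omega(\varepsilon)\le C\varepsilon^{\min(\mu,\kappa)}\log(1/\varepsilon).$$

Letting $\mu\uparrow\theta(1-\beta)$, we see that the lower limits in (3.3) and (3.4) are at least the stated values.

#### 4.4.3. Lower bounds

Choose $n\le p$ with $\kappa_n=\kappa$ and $|v|\le1/2$ with $F'(v)F^{(n)}(v)\ne0$. In the detection problem take $v=0$, as the assumption allows. We use the signals of Section 4.1.3.

*Many small bumps.* Take $j=d+1$ and $w_\nu=\pm c/T$. For small $c$ we have $v+g_w\in\mathcal F$ by (4.4). By the choice of $k$, we can make $T$ comparable to any prescribed large number. The $K$ summands of $g_w$ are orthogonal and have norm $\varepsilon z$, where $z\asymp\varepsilon^{-1}T^{-1-\alpha/2}$.

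The $W_{\beta\sigma}$-norm of a function is at least $T^\beta/\sqrt2$ times the $L_2$-norm of its coefficient of $\cos2\pi kx_j$. By (4.5) with $n=1$, changing one sign $w_\nu$ changes this coefficient of $F(v+g_w)$ only on the $\nu$th box, and by at least $cT^{-1}K^{-1/2}$ in $L_2$. Take $T\asymp\varepsilon^{-2/(2+\alpha)}$, so that $z\asymp1$. Assouad's lemma [18, Section 2.7.2] gives

$$R_\varepsilon\ge cT^{\beta-1}\asymp\varepsilon^{2(1-\beta)/(2+\alpha)}.$$

In the detection problem, all these signals satisfy $\|F(g_w)-F(0)\|_{\beta\sigma}\ge cT^{\beta-1}$. With independent uniform signs, the likelihood ratio has second moment $\cosh(z^2)^K\le\exp(Kz^4/2)$ under $H_0$. This is close to $1$ when $T$ is a large multiple of $\varepsilon^{-4/(4+\alpha)}$, and then every test has total error above $1/2$. Hence

$$r_\varepsilon^*\ge c\,\varepsilon^{4(1-\beta)/(4+\alpha)}.$$

Letting $\alpha\uparrow s$, we find that the upper limits of the ratios in (3.3) and (3.4) are at most $\theta(1-\beta)$.

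*One spike.* If $t_j\ge1/\varepsilon$, the signals $v$ and $v+g^{(j)}$ are within $\varepsilon$ of each other in $L_2$. Every test between them has total error at least $2\mathbf P(\mathcal N(0,1)>1/2)>0.6$. By (4.6), both $R_\varepsilon$ and $r_\varepsilon^*$ are then at least $ct_j^{-\kappa_n'}$. Take $\varepsilon=1/t_j$ and let $\alpha\uparrow s$. The lower limits are at most $\kappa$, which completes the proof of (3.3) and (3.4).

#### 4.4.4. Existence of the limit

If $\theta(1-\beta)\le\kappa$, the upper and lower limits coincide by the bounds already proved. Assume that $\kappa<\theta(1-\beta)$.

If $\sigma_{j+1}/\sigma_j\to1$, the smallest $t_j\ge1/\varepsilon$ equals $\varepsilon^{-1-o(1)}$. The spike bound then shows that the upper limit is at most $\kappa$, so the limit exists.

Otherwise there is $b>1$ such that $\sigma_{j+1}\ge b^2\sigma_j$ for infinitely many $j$. For such $j$ put $\varepsilon=t_j^{-b}$. Then every $t_i$ is either at most $\varepsilon^{-1/b}$ or at least $\varepsilon^{-b}$. Choosing $\mu>\kappa$, we get

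$$\omega(\varepsilon)\le C\big(\varepsilon^{\mu-(\mu-\kappa)/b}+\varepsilon^{b\kappa}\big)\log(1/\varepsilon).$$

Both exponents exceed $\kappa$. By Section 4.4.2 the upper limit exceeds $\kappa$, so the limit does not exist. Theorem 3.3 is proved. □

## References

[1] Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011), *Fourier Analysis and Nonlinear Partial Differential Equations*, Springer, Heidelberg.

[2] Bourdaud, G. (1991), Le calcul fonctionnel dans les espaces de Sobolev, *Inventiones Mathematicae* **104**, 435–446.

[3] Chen, J. and Wang, H. (2017), Preasymptotics and asymptotics of approximation numbers of anisotropic Sobolev embeddings, *Journal of Complexity* **39**, 94–110.

[4] Dahlberg, B. E. J. (1979), A note on Sobolev spaces, *Proceedings of Symposia in Pure Mathematics* **35**, Part 1, 183–185.

[5] Dũng, D. and Griebel, M. (2016), Hyperbolic cross approximation in infinite dimensions, *Journal of Complexity* **33**, 55–88.

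[6] Gnewuch, M., Hefter, M., Hinrichs, A., Ritter, K. and Wasilkowski, G. W. (2019), Embeddings for infinite-dimensional integration and $L_2$-approximation with increasing smoothness, *Journal of Complexity* **54**, 101406.

[7] Gorny, A. (1939), Contribution à l'étude des fonctions dérivables d'une variable réelle, *Acta Mathematica* **71**, 317–358.

[8] Helson, H., Kahane, J.-P., Katznelson, Y. and Rudin, W. (1959), The functions which operate on Fourier transforms, *Acta Mathematica* **102**, 135–157.

[9] Ingster, Yu. and Stepanova, N. (2011), Estimation and detection of functions from anisotropic Sobolev classes, *Electronic Journal of Statistics* **5**, 484–506.

[10] Ingster, Yu. I. and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Springer, New York.

[11] Kerkyacharian, G., Lepski, O. and Picard, D. (2008), Nonlinear estimation in anisotropic multi-index denoising. Sparse case, *Theory of Probability and Its Applications* **52**, 58–77.

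[12] Lepski, O. V. and Spokoiny, V. G. (1999), Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative, *Bernoulli* **5**, 333–358.

[13] Morosi, C. and Pizzocchero, L. (2006), On the constants for multiplication in Sobolev spaces, *Advances in Applied Mathematics* **36**, 319–363.

[14] Mukherjee, S. and Tice, I. (2023), On a scale of anisotropic Sobolev spaces, arXiv:2312.06044.

[15] Nemirovskii, A. S. (1985), Nonparametric estimation of smooth regression functions, *Soviet Journal of Computer and Systems Sciences* **23**, 1–11.

[16] Nickl, R., van de Geer, S. and Wang, S. (2020), Convergence rates for penalized least squares estimators in PDE constrained regression problems, *SIAM/ASA Journal on Uncertainty Quantification* **8**, 374–413.

[17] Okumoto, S. and Suzuki, T. (2022), Learnability of convolutional neural networks for infinite dimensional input via mixed and anisotropic smoothness, *International Conference on Learning Representations*.

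[18] Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer, New York.
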